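# Metric Entropy Governs Depth-Width Trade-offs for Neural Networks in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterates of chaotic maps are the standard examples of functions that deep networks compute cheaply and shallow networks cannot approximate. Earlier criteria for this behavior, based on periods, itineraries or topological entropy, are sufficient conditions for maps of an interval. We give a necessary and sufficient condition in every dimension. Let $f$ be any piecewise affine map of a cube, such as a ReLU network fed its own output. Draw inputs from any ergodic invariant distribution, and let $h$ be its metric entropy. If $h>0$, then approximating $f^t$ to small constant $L^1$ error at width $w$ takes depth $\Theta(1+ht/\log w)$, for all large $t$ and $w$ and with unrestricted weights. If $h=0$, three hidden layers of width $e^{o(t)}$ suffice. The implied constants depend only on the number of positive Lyapunov exponents. For Kolmogorov systems with one positive exponent, and networks of decision-tree gates, there is a sharp threshold: the optimal error drops from that of a constant predictor to zero as depth times log-width passes $ht$.

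## 1 Introduction

What does a function have to look like for depth to matter? Without a limit on width, depth adds very little: two hidden ReLU layers represent every continuous piecewise linear function (Brunck et al., 2026). The question is therefore quantitative. Particular functions are known for which removing layers costs exponential width (Telgarsky, 2016; Safran, 2026), but much less is known about how to recognize such functions.

Dynamical systems offer a setting where a full answer is possible. If a small network computes $f$, then $t$ stacked copies compute the iterate $f^t$, and one can ask which properties of $f$ make those layers necessary. Telgarsky (2016) treated the tent map by counting oscillations. Chatziafratis, Nagarajan, Panageas and Wang (2020) derived oscillations from periodic points. Chatziafratis, Nagarajan and Panageas (2020) obtained $L^1$ lower bounds when the Lipschitz constant equals the growth rate of the oscillations, and proposed topological or metric entropy as the basis for a general theory. Bu, Zhang and Luo (2020) then proved $L^\infty$ lower bounds from topological entropy, and Sanford and Chatziafratis (2022) refined the bounds for unimodal maps using itineraries. These works rely on the order structure of an interval. In higher dimension, Malach and Shalev-Shwartz (2019) proved separations for a family of fractal distributions by counting linear regions.

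This leaves the following question.

> *Does entropy decide whether depth is needed, and how much of it, for an arbitrary ReLU dynamical system?*

We show that it does.

- The lower bound holds in every dimension, for every ergodic invariant distribution and for every large $t$. It assumes no expansion, density, symmetry or relation between the slopes of $f$ and its entropy.
- An upper bound of the same order holds at every large width. So zero entropy rules out an exponential separation.
- With one unstable direction we find the exact constant for decision-tree gates, and the constant for ReLU gates within a factor of two.

### 1.1 Background on dynamical systems

Let $X=[0,1]^d$ and let $f:X\to X$ be Borel. A probability measure $\mu$ is *invariant* if $x\sim\mu$ implies $f(x)\sim\mu$. It is *ergodic* if every invariant set has measure $0$ or $1$. Logarithms are natural.

**Entropy.** For a finite Borel partition $\mathcal Q$, write $\mathcal Q(x)$ for the atom containing $x$. With $x\sim\mu$, define
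$$h(\mathcal Q)=\lim_{n\to\infty}\tfrac1n H\big(\mathcal Q(x),\mathcal Q(fx),\dots,\mathcal Q(f^{n-1}x)\big),\qquad h=\sup_{\mathcal Q}h(\mathcal Q).$$
The number $h$ is the *metric* (Kolmogorov–Sinai) entropy. It is the limit of $h(\mathcal Q)$ along any increasing sequence of partitions whose diameters tend to zero. For continuous $f$, the variational principle states that the topological entropy $h_{\rm top}$ is the supremum of $h$ over ergodic $\mu$. See Walters (1982).

**Piecewise affine maps.** We call $f$ *piecewise affine* if $X$ has a finite partition $\mathcal P$ such that each atom is defined by finitely many weak or strict affine inequalities, and $f(x)=A_px+b_p$ on the atom $p$. Continuity is not required. Every ReLU network that maps $X$ to itself is an example.

**Unstable dimension.** For ergodic $\mu$, the $i$-th singular value of $A_{\mathcal P(f^{n-1}x)}\cdots A_{\mathcal P(x)}$ has an almost surely constant exponential growth rate $\lambda_i\in[-\infty,\infty)$. These rates are the *Lyapunov exponents*. We write $k\le d$ for the number of positive ones.

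### 1.2 Input distributions and $L^1$ error

The error of a network $g$ at time $t$ is
$$\operatorname{err}_t(g)=\int\|f^t(x)-g(x)\|_\infty\,d\mu(x).$$
This is the error in forecasting a system $t$ steps ahead from its steady state. When $f$ preserves Lebesgue measure, we may take it to be the usual $L^1$ error. We also allow singular $\mu$, as arises on strange attractors. The trivial benchmark is the error of the best constant,
$$e_*=\min_c\int\|x-c\|_\infty\,d\mu(x).$$

### 1.3 Entropy, unstable directions and oscillations

Entropy measures the information in a whole trajectory, whereas a network for $f^t$ reports only its last point. In several dimensions, and on a fractal set, it is not clear why that one point should be hard to predict.

Our argument runs the same network on each of the previous $t$ states, which gives forecasts for $t$ consecutive times. After suitable conditioning on the past, all those previous states are affine functions of one $k$-dimensional variable. The forecasts together can then take only about $w^{kl}$ values, where $w$ is the width and $l$ is the depth. Yet the conditioning leaves the trajectory with its full entropy $ht$. Hence $kl\log w\gtrsim ht$.

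The upper bound comes from data compression. A layer of width $w$ stores a dictionary of likely itineraries and advances the state by one dictionary word, which consumes about $\log w$ nats.

### 1.4 Our contributions

We consider ReLU networks and the larger class of networks with decision-tree gates, defined in Section 2. Let $L^{\rm ReLU}_\varepsilon(t,w)$ and $L^{\rm tree}_\varepsilon(t,w)$ be the least depth at which a network of width at most $w$ in each class has $\operatorname{err}_t\le\varepsilon$. A ReLU is a tree gate, so $L^{\rm tree}_\varepsilon\le L^{\rm ReLU}_\varepsilon$.

**Theorem 1.1 (Entropy law).** *Let $f$ be piecewise affine and let $\mu$ be ergodic and invariant. Then $h<\infty$, and $h=0$ if $k=0$. For every $\eta>0$, every sufficiently small $\varepsilon>0$, and all sufficiently large $t$ and $w$,*
$$\Big(\frac hk-\eta\Big)\frac{t}{\log w}\ \le\ L^{\rm tree}_\varepsilon(t,w)\ \le\ (h+\eta)\frac{t}{\log w}+1,$$
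$$L^{\rm ReLU}_\varepsilon(t,w)\ \le\ 2(h+\eta)\frac{t}{\log w}+3.$$
*Here $h/k$ is read as $0$ when $k=0$.*

No relation between $t$ and $w$ is assumed. Both constants $h/k$ and $h$ are attained for every $k\ge1$ (Section 3.6).

**Corollary 1.2 (Dichotomy).** *Under the same assumptions:*

1. *If $h>0$, there is $\varepsilon>0$ such that, at every fixed depth $l$ and for all large $t$, error $\varepsilon$ requires width at least $e^{ht/(2kl)}$.*
2. *If $h=0$, then for every $\varepsilon>0$, ReLU networks of depth $3$ and width $e^{o(t)}$ achieve error $\varepsilon$.*

*In particular, a continuous piecewise affine map has an exponential $L^1$ separation under some ergodic invariant distribution if and only if $h_{\rm top}>0$.*

For systems that forget their remote past, networks that are too small are no better than constants. These are the Kolmogorov systems of Section 2, and they include all Bernoulli systems.

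**Theorem 1.3 (No better than a constant).** *Suppose in addition that $(f,\mu)$ is a Kolmogorov system. Let $g_t$ have depth $l_t$ and width $w_t$, and assume one of the following:*

- *(a) $l_t\log(2w_t+1)=o(t)$;*
- *(b) $k=1$ and $l_t\log(2w_t+1)\le(h-\eta)t$ for some fixed $\eta>0$.*

*Then $\liminf_{t\to\infty}\operatorname{err}_t(g_t)\ge e_*$.*

Part (b) and Theorem 1.1 give the sharp threshold at $l\log w=ht$ for tree networks, as $l,w\to\infty$.

Finally, a version of the lower bound needs no regularity of $f$ at all.

**Theorem 1.4 (Few iterates are easy).** *Let $f:X\to X$ be any Borel map, let $\mu$ be invariant, and let $0<h'<h$. There are $\varepsilon,C>0$ such that, for all $l$ and $w$, at most*
$$\frac d{h'}\,l\log(2dw+1)+C$$
*values of $t\in\mathbb N$ admit a network of depth $l$ and width $w$ with $\operatorname{err}_t\le\varepsilon$.*

## 2 Preliminaries

**Definition 2.1 (Networks).** A *tree gate* is a binary decision tree on an input vector $z$. Each internal node tests an affine inequality $\ell(z)\ge0$, and each leaf outputs an affine function of $z$. A *network of depth $l$* has $l$ layers of such gates, followed by an affine output map. Each gate may read the input and all earlier layers. The *width* is the largest total number of internal nodes in a layer. All coefficients are arbitrary real numbers.

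Tree gates are among the semi-algebraic gates of Telgarsky (2016). The ReLU $\sigma(\ell(z))=\max\{0,\ell(z)\}$ has one internal node, so width has its usual meaning for ReLU networks. Our lower bounds hold for all tree networks.

**Definition 2.2 (Orbit process).** The *orbit process*, or natural extension, is the stationary sequence $(x_n)_{n\in\mathbb Z}$ with $x_n\sim\mu$ and $x_{n+1}=f(x_n)$. Given a finite partition $\mathcal Q$, set $Y_n=\mathcal Q(x_n)$, and let $\mathcal G_n$ be the $\sigma$-algebra generated by $(Y_m)_{m<n}$.

The orbit process is ergodic when $\mu$ is, and $h(\mathcal Q)=H(Y_0\mid\mathcal G_0)$. We call $(f,\mu)$ a *Kolmogorov system* if $\bigcap_n\mathcal G_{-n}$ is trivial for every finite $\mathcal Q$. In that case reverse martingale convergence gives $H(Y_n\mid\mathcal G_0)\to H(Y_0)$.

We use the chain rule and the inequalities of Fano and Pinsker (Cover and Thomas, 2006). We also use the following form of Oseledets' theorem, which allows singular matrices (Ruelle, 1979).

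**Theorem (Oseledets).** *Let $B_1,B_2,\dots$ be a bounded, stationary, ergodic sequence of $d\times d$ matrices. Almost surely, the singular values of $B_n\cdots B_1$ have nonrandom exponential growth rates. The vectors $\xi$ with $\limsup_n\frac1n\log\|B_n\cdots B_1\xi\|\le0$ form a subspace that depends measurably on the sequence. Its dimension is the number of nonpositive rates.*

To pass from $L^1$ error to entropy, we discretize the output of a network.

**Definition 2.3 (Quantizer).** The *quantizer of mesh $1/n$* maps $u\in\mathbb R^d$ to the list $R(u)$ of signs of $u_i-j/n$, for $1\le i\le d$ and $-n\le j\le2n$. We write $q$ for the number of these affine forms.

**Lemma 2.4.** *For every finite partition $\mathcal Q$ and every $\delta>0$, there are $\varepsilon>0$ and a quantizer $R$ with the following property. If $x\sim\mu$ and a random vector $u$ satisfies $\mathbb E\|u-x\|_\infty\le\varepsilon$, then $H(\mathcal Q(x)\mid R(u))\le\delta$.*

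*Proof.* Fix $\beta>0$. Choose compact subsets $K_i$ of the atoms of $\mathcal Q$ with total measure at least $1-\beta/2$. Let $\rho\in(0,1]$ be a lower bound on their pairwise distances. Take mesh less than $\rho/3$ and $\varepsilon=\beta\rho/6$.

By Markov's inequality, with probability at least $1-\beta$ the point $x$ lies in some $K_i$ and $\|u-x\|_\infty<\rho/3$. In that event, $K_i$ is the unique one of these sets nearest to the quantizer cell of $u$. Fano's inequality gives the claim for small $\beta$. ∎

## 3 Entropy and Depth

### 3.1 Counting joint predictions

We first bound the number of answers that many networks can give on a common low-dimensional input. The proof combines the usual count of linear regions (Montúfar et al., 2014; Raghu et al., 2017) with the lexicographic argument from the proof of the fractional Helly theorem (Matoušek, 2002, Section 8.1).

**Lemma 3.1.** *Let $j\ge1$, and let $g_1,\dots,g_m:\mathbb R^j\to\mathbb R^d$ be networks of depth $l$ and width $w$. As $u$ ranges over $\mathbb R^j$, the tuple $(R(g_i(u)))_{i\le m}$ takes at most $e^{\Gamma_j(m)}$ values, where*
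$$\Gamma_j(m)=j\big[\log m+l\log(2jw+1)+\log(2jq+1)\big].$$

*Proof.* Let $N(n,j)$ be the largest number of sign patterns in $\{-,0,+\}^n$ realized by $n$ affine forms on $\mathbb R^j$. Adding the forms one at a time gives $N(n,j)\le N(n-1,j)+2N(n-1,j-1)$. Hence $N(n,j)\le(2n+1)^j$.

Partition $\mathbb R^j$ into the *cells of $g_i$* according to the signs of all tests in $g_i$ and of all forms of $R$ evaluated at $g_i$. Once the signs in earlier layers are fixed, the tests in the next layer are affine in $u$. So the cells are convex. For the same reason, any collection of at most $j$ of the networks has at most
$$N_0=(2jw+1)^{jl}(2jq+1)^j$$
nonempty joint cells. This settles the case $m\le j$.

For $m>j$, pick one point from each nonempty joint cell of all $m$ networks, and call the resulting finite set $S$. For a cell $C$ of a single network, let $\hat C=\operatorname{conv}(C\cap S)\subseteq C$.

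Consider a nonempty joint cell $C_1\cap\dots\cap C_m$. Let $v$ be the lexicographically least point of the nonempty compact set $\bigcap_i\hat C_i$. The set $E$ of points lexicographically below $v$ is convex and misses $\bigcap_i\hat C_i$. By Helly's theorem, some $j+1$ of the sets $E,\hat C_1,\dots,\hat C_m$ have empty intersection, and $E$ must be one of them.

Thus $v$ is also the least point of $\bigcap_{i\in I}\hat C_i$ for some $I$ of size $j$. The pair $(I,(C_i)_{i\in I})$ determines $v$, and $v$ determines the joint cell. There are at most $m^jN_0$ such pairs. ∎

*Proof of Theorem 1.4.* Choose $\mathcal Q$ and $\delta>0$ with $h(\mathcal Q)-\delta>h'$, and take $\varepsilon$ and $R$ from Lemma 2.4. Suppose that $\operatorname{err}_{t_i}(g_i)\le\varepsilon$ for times $t_1<\dots<t_m$. Put $Z=(R(g_i(x_0)))_{i\le m}$.

Given its predecessors in the list, each $Y_{t_i}$ has conditional entropy at least $H(Y_{t_i}\mid\mathcal G_{t_i})=h(\mathcal Q)$. Therefore
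$$m\,h(\mathcal Q)\le H(Y_{t_1},\dots,Y_{t_m})\le H(Z)+m\delta\le\Gamma_d(m)+m\delta.$$
The term $d\log m$ in $\Gamma_d(m)$ is at most $(h(\mathcal Q)-\delta-h')m+O(1)$, and the theorem follows. ∎

Theorem 1.4 does not say which times are easy. We next use piecewise affinity to exclude every large time.

### 3.2 What the past determines

From now on, $f$ is piecewise affine, $\mu$ is ergodic, and $\mathcal Q$ refines $\mathcal P$. Write $x_{n+1}=A_nx_n+b_n$, where $A_n$ and $b_n$ are determined by $Y_n$. In this subsection norms are Euclidean. Define
$$W_n=\Big\{\xi:\ \limsup_{i\to\infty}\tfrac1i\log\big\|(A_{n-1}A_{n-2}\cdots A_{n-i})^{\top}\xi\big\|\le0\Big\},\qquad U_n=W_n^\perp.$$
Both subspaces are $\mathcal G_n$-measurable.

Apply Oseledets' theorem to $B_i=A_{n-i}^\top$. By stationarity, the growth rates are the Lyapunov exponents of $f$, so $\dim U_n=k$ almost surely. The definition also shows that $\xi\in W_{n+1}$ if and only if $A_n^\top\xi\in W_n$. Taking orthogonal complements gives $U_{n+1}=A_nU_n$. Since the dimensions agree,
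$$A_n:U_n\to U_{n+1}\quad\text{is a bijection.}\tag{1}$$

Let $\Pi_n$ be the orthogonal projection onto $W_n$, and set $c_n=\Pi_nx_n$. By (1),
$$c_{n+1}=\Pi_{n+1}(A_nc_n+b_n).\tag{2}$$
Let $\mathcal A_n$ be generated by $\mathcal G_n$ and $(c_m)_{m\le n}$. By (2),
$$\mathcal A_{n+1}\text{ is generated by }\mathcal A_n\text{ and }Y_n.\tag{3}$$

The next two lemmas say that conditioning on $\mathcal A_0$ leaves only $k$ degrees of freedom but removes no entropy.

**Lemma 3.2.** *Put $u=x_0-c_0\in U_0$. Every $x_m$ with $m\le0$ is an affine function of $u$ with $\mathcal A_0$-measurable coefficients.*

*Proof.* Let $u_m=x_m-c_m\in U_m$. For $m<0$,
$$u_{m+1}=A_mu_m+(A_mc_m+b_m-c_{m+1}).$$
The matrix $A_m$, the subspace $U_m$ and the bracket are all $\mathcal A_0$-measurable. By (1), we can solve for $u_m$ as an affine function of $u_{m+1}$. Induct backwards from $u_0=u$. ∎

**Lemma 3.3.** $H(Y_0\mid\mathcal A_0)=h(\mathcal Q)$.

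This is a piecewise affine counterpart of the principle of Ledrappier and Young (1985) that entropy is carried by the unstable directions. The proof below needs no control on how closely orbits approach the boundaries of the pieces.

*Proof.* Since $\mathcal G_0\subseteq\mathcal A_0$, only the lower bound needs proof. Translate the dyadic grids by a common vector so that the law of $c_0$ gives zero mass to every grid hyperplane. Fix $r$, and let $D_n$ be the grid cube of side $2^{-r}$ containing $c_n$. It takes finitely many values because $\|c_n\|\le\sqrt d$.

Let $\mathcal F_n$ be generated by $(Y_m,D_m)_{m<n}$, and set $a=H(D_0\mid\mathcal F_0)$. The entropy rate of $(Y_n,D_n)$ is at least that of $(Y_n)$, so
$$h(\mathcal Q)\le a+H(Y_0\mid\mathcal F_0,D_0).\tag{4}$$

We claim that $a=0$. Fix $\delta>0$ and let $n$ be large. Round $c_0$ to a point $\tilde c$ within distance $e^{-2\delta n}$, so that $H(\tilde c)\le2d\delta n+O(1)$. We have
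$$I(D_i;\tilde c\mid\mathcal F_i)\le H(\tilde c\mid\mathcal F_i)-H(\tilde c\mid\mathcal F_{i+1}).$$
Summing over $i$ and using stationarity gives
$$na=\sum_{i=0}^{n-1}H(D_i\mid\mathcal F_i)\le H(\tilde c)+\sum_{i=0}^{n-1}H(D_i\mid\tilde c,\mathcal G_i).\tag{5}$$

Run the recursion (2) from $\Pi_0\tilde c$. This gives an estimate of $c_i$ that depends only on $\tilde c$ and $\mathcal G_i$. Since $\Pi_{m+1}A_m\Pi_m=\Pi_{m+1}A_m$ by (1), its error is at most
$$\|\Pi_iA_{i-1}\cdots A_0\|\,e^{-2\delta n}.$$
This matrix norm has the same law as the norm of $(A_{-1}\cdots A_{-i})^\top$ restricted to $W_0$. By the definition of $W_0$, the latter is at most $Ke^{\delta i}$ for all $i$, where $K$ is an almost surely finite random variable. So the error is at most $e^{-\delta n/2}$ with probability $1-o(1)$, uniformly in $0\le i<n$.

The probability that $c_i$ lies within $e^{-\delta n/2}$ of the grid of side $2^{-r}$ does not depend on $i$, and it tends to zero. Thus the estimate identifies $D_i$ with probability $1-o(1)$. By Fano's inequality, the last sum in (5) is $o(n)$. Hence $a\le2d\delta$ for every $\delta>0$, which proves the claim.

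Now (4) reads $H(Y_0\mid\mathcal F_0,D_0)\ge h(\mathcal Q)$. As $r\to\infty$, the conditioning $\sigma$-algebras increase to $\mathcal A_0$. Martingale convergence finishes the proof. ∎

If $k=0$, then $x_0=c_0$ is $\mathcal A_0$-measurable, and Lemma 3.3 gives $h=0$.

### 3.3 A lower bound at every time

**Theorem 3.4.** *For every $0<h'<h$ there are $\varepsilon,C>0$ such that the following holds for every $t\ge1$. If a network $g$ of depth $l$ and width $w$ has $\operatorname{err}_t(g)\le\varepsilon$, then*
$$l\log(2kw+1)\ \ge\ \frac{h't}{k}-\log t-C.$$

*Proof.* Choose $\mathcal Q$ refining $\mathcal P$ and $\delta>0$ with $h(\mathcal Q)-\delta\ge h'$. Take $\varepsilon$ and $R$ from Lemma 2.4. Define the forecast for time $s$ by
$$Z_s=R(g(x_{s-t})),\qquad\text{and let }Z=(Z_0,\dots,Z_{t-1}).$$
By invariance, $\mathbb E\|g(x_{s-t})-x_s\|_\infty\le\varepsilon$. Hence $H(Y_s\mid Z_s)\le\delta$ for every $s$.

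Condition on $\mathcal A_0$. By Lemma 3.2, the vectors $g(x_{-t}),\dots,g(x_{-1})$ are the outputs of $t$ networks of depth $l$ and width $w$ on a common input in $U_0\cong\mathbb R^k$. Lemma 3.1 gives
$$H(Z\mid\mathcal A_0)\le\Gamma_k(t).\tag{6}$$
Note that (6) holds for every network, whatever its error.

On the other hand, the chain rule, (3) and Lemma 3.3 give
$$
\begin{aligned}
H(Z\mid\mathcal A_0)&\ge I(Y_0,\dots,Y_{t-1};Z\mid\mathcal A_0)=\sum_{s=0}^{t-1}I(Y_s;Z\mid\mathcal A_s)\\
&\ge\sum_{s=0}^{t-1}\big(H(Y_s\mid\mathcal A_s)-H(Y_s\mid Z_s)\big)\ \ge\ h't.
\end{aligned}
$$
Comparing with (6) proves the theorem, with $C=\log(2kq+1)$. ∎

### 3.4 Networks that compress the itinerary

The construction uses a variable-to-fixed length code in the manner of Tunstall (1967). Write $h_0=h(\mathcal P)$, so that $h_0\le\min\{h,\log|\mathcal P|\}$.

**Theorem 3.5.** *Let $\eta,\varepsilon>0$. For all sufficiently large $t$ and $w$ there is an integer*
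$$n\le(h_0+\eta)\frac t{\log w}+1$$
*such that error at most $\varepsilon$ is achieved at width $w$ by a tree network of depth $n$, and by a ReLU network of depth $2n+1$.*

*Proof.* We treat $\mathcal P$ as an alphabet, adding an unused letter if it has only one. Here $Y_i=\mathcal P(x_i)$.

**The cost of a word.** Choose $m\ge1$ with $H(Y_m\mid Y_0,\dots,Y_{m-1})<h_0+\eta/4$. Mix the corresponding conditional distributions with a small amount of the uniform distribution. This gives a kernel $\pi$ with
$$\mathbb E[-\log\pi(Y_m\mid Y_0,\dots,Y_{m-1})]<h_0+\eta/2$$
and $0<\alpha\le-\log\pi\le\beta$ for some constants $\alpha,\beta$. Define the cost of a word $a=a_0\cdots a_{s-1}$ by
$$\kappa(a)=-\sum_{m\le i<s}\log\pi(a_i\mid a_{i-m},\dots,a_{i-1}).$$
Then $\kappa(aa')\ge\kappa(a)+\kappa(a')$. By the ergodic theorem, for large $t$,
$$\kappa(Y_0\cdots Y_{t-1})\le(h_0+\eta/2)\,t\quad\text{with probability at least }1-\varepsilon/2.\tag{7}$$

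**The dictionary.** Let $B=\log w-2\log\log w$, and let $\mathcal D$ be the set of words of cost at most $B$. It is closed under prefixes and contains every letter. Its words have length at most $m+B/\alpha$. For each length $s$ we have $\sum_{|a|=s}e^{-\kappa(a)}\le|\mathcal P|^m$. Hence
$$|\mathcal D|=O(Be^B)=O(w/\log w).$$

**One round.** The state is $(x,r)$, where $r$ is the number of steps still to be taken. Initially $r=t$. A round finds the longest prefix $a\in\mathcal D$ of the itinerary of $x$ with $|a|\le r$. It then moves to $(f^{|a|}(x),r-|a|)$.

If a round leaves $r>0$, then one more letter would take $a$ out of $\mathcal D$, so $\kappa(a)>B-\beta$. On the event (7), the state therefore equals $(f^t(x),0)$ after
$$n=\Big\lfloor\frac{(h_0+\eta/2)t}{B-\beta}\Big\rfloor+1$$
rounds. For large $w$, this $n$ satisfies the stated bound.

**A round is one layer of tree gates.** Let $F_a$ be the composition of the affine maps named by $a$. Start at the empty word. At a word $a$, test whether $r\ge|a|+1$. If so, find the piece $p$ containing $F_a(x)$, using a fixed decision tree for $\mathcal P$. If $ap\in\mathcal D$, continue at $ap$. In every other case, output $(F_a(x),r-|a|)$.

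All tests and outputs are affine in $(x,r)$, and the tree has $T=O(|\mathcal D|)$ internal nodes. One copy per output coordinate gives width $(d+1)T\le w$. The output of the depth-$n$ network always lies in $X$, so its error is at most $\varepsilon/2$.

**A round is two ReLU layers.** Let $\gamma>0$. The first layer passes on the nonnegative state $z=(x,r)$. For every test $\ell(z)\ge0$, it also computes $\sigma(-\ell(z))$ and $\sigma(\ell(z)+\gamma)$.

For a leaf $v$, form a sum $P_v$ along its path, taking the first quantity at each "yes" edge and the second at each "no" edge. Call $z$ *safe* if no test has $\ell(z)\in(-\gamma,0)$. For safe $z$, the correct leaf has $P_v=0$ and every other leaf has $P_v\ge\gamma$.

Let $G_{v,i}$ be the $i$-th affine output at leaf $v$. Choose $M$ with $M\gamma\ge|G_{v,i}|$ on $X\times[0,t]$ for all $v$ and $i$. For safe $z$, the $i$-th coordinate of the next state is exactly
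$$\sum_v\sigma\big(G_{v,i}(z)-MP_v\big).$$
Both layers have width $O(T)$, which is at most $w$ for large $w$.

There are finitely many tests and rounds. So, as $\gamma\downarrow0$, the probability that the exact computation meets an unsafe state tends to zero. Make this probability at most $\varepsilon/2$. A final layer clips each output to $[0,1]$ by $u\mapsto\sigma(u)-\sigma(u-1)$. The resulting network equals $f^t$ on a set of measure at least $1-\varepsilon$, and has pointwise error at most $1$ elsewhere. ∎

*Proof of Theorem 1.1 and Corollary 1.2.* As $w\to\infty$, we have $\log(2kw+1)/\log w\to1$ for $k\ge1$. Comparing Theorems 3.4 and 3.5 therefore gives $h'\le kh_0$ for all $0<h'<h$, so $h$ is finite. The same two theorems then give the bounds of Theorem 1.1.

Part 1 of the corollary is Theorem 3.4 with $h'=3h/4$. For part 2, take $w=\lceil e^{2\eta t}\rceil$ in Theorem 3.5. Then $n=1$, and $\eta$ is arbitrary. The last assertion follows from the variational principle. ∎

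### 3.5 Below the threshold

*Proof of Theorem 1.3.* Fix $\delta>0$. Let $\mathcal Q$ be the common refinement of $\mathcal P$ and a dyadic grid of mesh at most $\delta$. Its atoms are convex. In case (b), take the grid fine enough that $h(\mathcal Q)>h-\eta$. Let $R$ have mesh at most $\delta$, and put $Z_s=R(g_t(x_{s-t}))$.

We claim that for each fixed $n$,
$$I(Y_n;Z_n\mid\mathcal A_0)\to0\qquad\text{as }t\to\infty.\tag{8}$$

*Case (a).* Apply the chain rule as in Theorem 3.4, but to consecutive blocks of $n+1$ symbols. From each block keep only the last symbol and its forecast. Stationarity and (6) give
$$\Big\lfloor\frac t{n+1}\Big\rfloor\,I(Y_n;Z_n\mid\mathcal A_0)\le\Gamma_k(t)=o(t).$$
(If $k=0$, then (8) is immediate because $x_0$ is $\mathcal A_0$-measurable.)

*Case (b).* Given $\mathcal A_0$, the point $x_0$ lies on a known line. This line splits into at most
$$N=(2w_t+1)^{l_t}(2q+1)\le(2q+1)\,e^{(h-\eta)t}$$
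intervals, possibly single points, on each of which $R\circ g_t$ is constant.

The points of the line with a given $\mathcal Q$-itinerary of length $t-n$ also form an interval, because $\mathcal Q$ has convex atoms and $f$ is affine on each. These itinerary intervals are disjoint. So $R\circ g_t$ is nonconstant on fewer than $N$ of them.

By (3), the conditional probability of the realized itinerary is $p=\prod_{i=0}^{t-n-1}\Pr(Y_i\mid\mathcal A_i)$. The ergodic theorem and Lemma 3.3 give $-\frac1t\log p\to h(\mathcal Q)$ almost surely. Fix $h'$ with $h-\eta<h'<h(\mathcal Q)$. The probability that $x_0$ falls in an itinerary interval on which $R\circ g_t$ is nonconstant is at most
$$\Pr(p>e^{-h't})+Ne^{-h't}=o(1).$$
Thus $\mathcal A_{t-n}$ determines $Z_t$ with probability $1-o(1)$. Fano's inequality and stationarity give $H(Z_n\mid\mathcal A_0)\to0$, which implies (8).

*Conclusion.* Lemma 3.3 and the chain rule give
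$$H(Y_0,\dots,Y_n\mid\mathcal A_0)=(n+1)\,h(\mathcal Q)=H(Y_0,\dots,Y_n\mid\mathcal G_0).$$
So this block is independent of $\mathcal A_0$ given $\mathcal G_0$, and in particular $H(Y_n\mid\mathcal A_0)=H(Y_n\mid\mathcal G_0)$. By stationarity and (8),
$$\liminf_{t\to\infty}H(Y_0\mid Z_0)\ge\liminf_{t\to\infty}H(Y_n\mid Z_n,\mathcal A_0)=H(Y_n\mid\mathcal G_0).$$
Letting $n\to\infty$ and using the Kolmogorov property yields $I(Y_0;Z_0)\to0$. By Pinsker's inequality, the law of $(Y_0,Z_0)$ is within total variation $o(1)$ of the product of its marginals.

Clipping the output of $g_t$ to $X$ does not increase its error. The clipped output is determined to within $\delta$ by $Z_0$, and $x_0$ is determined to within $\delta$ by $Y_0$. A prediction independent of $x_0$ has error at least $e_*$. Hence $\operatorname{err}_t(g_t)\ge e_*-3\delta-o(1)$, and $\delta$ was arbitrary. ∎

### 3.6 Tightness and separation examples

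Let $T(x)=1-|2x-1|$ be the tent map, and let $f=T\times\dots\times T$ on $[0,1]^k$. All $k$ Lyapunov exponents equal $\log2$.

- **The constant $h/k$ is attained.** Under Lebesgue measure, $h=k\log2$. One ReLU layer of width $k2^\tau$ computes $f^\tau$. So depth $\lceil t/\lfloor\log_2(w/k)\rfloor\rceil$ suffices, matching the lower bound of Theorem 1.1.

- **The constant $h$ is attained.** Under Lebesgue measure on the first coordinate axis, $h=\log2$. Restrict a network to that axis and apply Theorem 3.4 to $T$. This forces depth at least $(h-\eta)t/\log w$, matching the upper bound for tree networks.

- **A sharp threshold in the plane.** The map $(x,y)\mapsto(2x+y,\,x+y)\bmod1$ is Bernoulli under Lebesgue measure, with $k=1$ and $h=\log\frac{3+\sqrt5}2$. Its optimal error for tree networks passes from $e_*$ to $0$ at $l\log w=ht$.

- **Periods, with no Lipschitz condition.** A continuous interval map with a point of odd period $p>1$ has $h_{\rm top}\ge\log\rho_p$, where $\rho_p$ is the largest root of $z^p-2z^{p-2}-1$ (Block et al., 1980). Suppose the map is piecewise affine and $1<\rho<\rho_p$. The variational principle and Theorem 3.4 give an input distribution under which small constant $L^1$ error requires $(2w+1)^l\ge\rho^t$ for all large $t$. So the matching Lipschitz condition of Chatziafratis, Nagarajan and Panageas (2020) can be dropped for these maps, provided the input distribution may depend on the map.

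## 4 Discussion

For piecewise affine dynamics in steady state, positive metric entropy is exactly the condition for an exponential benefit of depth. Its value determines the trade-off up to a factor that depends only on the unstable dimension.

Several questions remain open. Our upper bound for ReLU networks is twice that for tree networks, and we do not know whether this factor is necessary. For $k>1$, Section 3.6 shows that $h$ and $k$ give only the range $[h/k,h]$ for the leading constant, and it would be interesting to find an invariant that determines it. Our proofs use invariance of the input distribution, so they do not cover transient behavior. Finally, the hard functions here have Lipschitz constants exponential in $t$, or are discontinuous. The results therefore do not address the barriers of Vardi and Shamir (2020) for separations with polynomially bounded Lipschitz constants.
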